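# On the Complexity of Convexifying Noise-Corrected Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting a convex loss for class-conditional label noise can make the empirical risk non-convex. Natarajan, Dhillon, Ravikumar and Tewari (2018) showed that, for norm-bounded linear predictors, this risk lies within $O(1/\sqrt n)$ of its Fenchel biconjugate. They proposed minimizing the biconjugate and asked whether it can be computed efficiently. We show that for the hinge loss it cannot, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For any fixed noise rates, not both zero, and any norm bound above one, there is a $c>0$ such that evaluating the biconjugate, minimizing it, and minimizing the corrected risk are all hard at accuracy $c/\sqrt n$. This holds even though the examples are i.i.d. and the label flips are random. For evaluation, with norm bound at least two, we determine the best polynomial-time accuracy up to an absolute constant at all noise rates. It is attained by returning the non-convex risk unchanged. More generally, we prove a dichotomy for piecewise smooth, convex, calibrated losses. If the corrected loss has a concave kink in the range of predictions, the three tasks are hard for some $c$. Otherwise they can be solved in polynomial time for every fixed $c$. These results concern the empirical objective and are not lower bounds on the clean risk of a learner.

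**Keywords:** class-conditional label noise, convex envelope, hardness of approximation

## 1. Introduction

A standard way to learn from randomly flipped labels is to replace the loss by an unbiased estimate of its value on the clean label. The population objective is then the same convex function as in the noise-free problem. The estimate gives negative weight to the loss of the opposite label, however, so the empirical objective $F$ need not be convex. Stempfel and Ralaivola (2009) met this difficulty with the hinge loss.

Natarajan et al. (2018, Section 4.1) proposed a remedy. Over hyperplanes of norm at most $B$, the function $F$ is uniformly within $\varepsilon=O(L_\rho B/\sqrt n)$ of a convex function, where $L_\rho$ is the Lipschitz constant of the corrected loss. Their Theorem 12 concludes that a minimizer of the biconjugate $F^{**}$ minimizes $F$ to within $2\varepsilon$. They left the efficient computation of $F^{**}$ open.

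Worst-case hardness would not settle this question. An adversary who chooses the flips can make $F$ far from convex, whereas random flips add only a small, centered perturbation to a convex function. We therefore ask that an algorithm succeed only with constant probability, on an i.i.d. sample whose labels are flipped at known rates.

Our contributions follow. The hardness statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and all losses are regular in the sense of Definition 1.

1. If the corrected loss has a concave kink, then evaluating $F^{**}$, minimizing $F^{**}$ and minimizing $F$ are hard at accuracy $c/\sqrt n$ for some $c>0$ (Theorem 7). This covers the hinge loss with any positive cost weights, any nonzero noise and any $B>1$.

2. For the unweighted hinge loss and $B\ge2$, the best polynomial-time accuracy for evaluating $F^{**}$ is $\Theta(\sigma B/\sqrt n)$, where $\sigma$ is the noise level defined in Section 3.1. If one noise rate lies in $[1/4,3/4]$, the best accuracy for all three tasks is $\Theta(L_\rho B/\sqrt n)$ (Theorem 8 and Remark 9). In that range, efficient algorithms can improve the $2\varepsilon$ guarantee by at most an absolute constant.

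3. Without a concave kink, all three tasks can be solved in polynomial time at accuracy $c/\sqrt n$ for every fixed $c>0$ (Theorem 11). So the kink condition is exact.

4. The last guarantee cannot in general be improved by a power of $n$. For the squared hinge loss, nonzero noise and $B\ge4$, minimizing $F$ to accuracy $n^{-1/2-\eta}$ is hard for every $\eta>0$ (Theorem 13).

The main obstacle is that a reduction cannot choose the signs of the perturbation, and repeating an example only averages the perturbation away. We give each repetition its own auxiliary coordinate. Minimizing over that coordinate turns a random kink of either sign into a concave function of the other variables. These concave functions accumulate, and their average encodes Max-Cut.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 treats losses with a concave kink, and Section 5 treats losses without one.

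## 2. Related Work

The biconjugate proposal first appeared in Natarajan et al. (2013). Later work mostly avoids non-convexity by changing the loss. Examples are losses with a linear odd part (du Plessis et al., 2015; Patrini et al., 2016), the unhinged loss (van Rooyen et al., 2015), and convex upper bounds on the corrected 0-1 loss (Schultheis et al., 2020). We know of no earlier hardness result for the corrected empirical risk under random flips.

Convex envelopes of multilinear functions are hard to compute in the worst case (Crama, 1989). So are several optimization problems involving a single ReLU (Bach, 2017; Goel et al., 2021). Those reductions choose all the coefficients. Risteski and Li (2016) and Jin et al. (2018) prove query lower bounds for functions uniformly close to a well-behaved one, with an adversarial perturbation. Our function is given explicitly, and its perturbation is random.

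The closest result in spirit is that of Boodaghians et al. (2020), who show that two-player Nash equilibria remain hard under random perturbations of constant size. We share their use of replication. In their setting a hard instance has to survive the noise. In ours the noise-free instance is convex, so the noise has to supply the hardness. Diakonikolas et al. (2023) prove statistical query and low-degree lower bounds for learning margin halfspaces under random flips. Those bounds concern classification error, which is a different objective.

Our algorithm uses uniform convergence of gradients, studied by Mei et al. (2018) and, in dimension-free form, by Foster et al. (2018). The latter also show that it can fail for non-smooth losses. Wang et al. (2026) show that non-smooth empirical fluctuations can create spurious local minima. Enumerating a leading eigenspace is a familiar device (Arora et al., 2010), and Lemma 10 is in the spirit of the chain rule of Maurer (2016).

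## 3. Preliminaries

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. from a distribution $D$ on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{\pm1\}$. Let $\mathcal W=\{w:\|w\|\le B\}$. Norms of vectors are Euclidean unless marked, and $t_+=\max(t,0)$.

### 3.1 Corrected Losses

Each label $y$ is flipped independently with probability $\rho_y$, which gives $\tilde Y_i$. We assume $\kappa:=1-\rho_+-\rho_->0$. The numbers $B,\rho_+,\rho_-$ are fixed, known and rational. We write $\ell_y(t)$ for the loss of the score $t$ on the label $y$, with any cost weights included.

**Definition 1** *A loss is* regular *if, for both labels $y$:*

- *$\ell_y$ is $L$-Lipschitz and is the sum of a convex piecewise linear function, with finitely many rational breakpoints, and a convex function with $H$-Lipschitz derivative;*
- *$\ell_y$ is differentiable at $0$ and $y\ell_y'(0)<0$;*
- *$\ell_y$ and its one-sided derivatives can be computed to $j$ bits in time polynomial in $j$ and the input length.*

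Only scores in $[-B,B]$ occur, so a loss may be continued linearly outside that interval. The hinge, squared hinge, Huber, logistic, squared and exponential losses are then regular, with any positive rational cost weights.

The corrected loss of Natarajan et al. (2018) and its empirical risk are
$$\tilde\ell_y=\frac{(1-\rho_{-y})\ell_y-\rho_y\ell_{-y}}{\kappa},\qquad F(w)=\frac1n\sum_{i=1}^n\tilde\ell_{\tilde Y_i}(\langle w,X_i\rangle).$$
Both are Lipschitz with constant $L_\rho=(1+|\rho_+-\rho_-|)L/\kappa$. Direct substitution gives
$$\tilde\ell_{\tilde Y_i}=\ell_{Y_i}+\xi_i(\ell_+-\ell_-),\qquad \xi_i=\frac{1_{\{\tilde Y_i=1\}}-\Pr(\tilde Y_i=1\mid Y_i)}{\kappa}.\tag{1}$$
Given the clean sample, the $\xi_i$ are independent and centered, with $|\xi_i|\le1/\kappa$. Their variances are $\sigma_{Y_i}^2$, where $\sigma_y^2=\rho_y(1-\rho_y)/\kappa^2$. Put $\sigma=\max(\sigma_+,\sigma_-)$.

**Definition 2** *The corrected loss has a* concave kink *if, for some $y$ and some $t_0\in(-B,B)$, the right derivative of $\tilde\ell_y$ at $t_0$ is smaller than its left derivative.*

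The corrected hinge loss has a concave kink whenever $B>1$ and $\sigma>0$. The corrected squared hinge loss is then non-convex but has no kink.

### 3.2 Computational Tasks

The biconjugate $F^{**}$ is the largest convex minorant of $F$ on $\mathcal W$, and it has the same minimum as $F$. Given the noisy sample, we consider three tasks at accuracy $\epsilon$:

- **RiskMin:** find $w\in\mathcal W$ with $F(w)\le\min F+\epsilon$.
- **EnvMin:** find $w\in\mathcal W$ with $F^{**}(w)\le\min F+\epsilon$.
- **EnvVal:** given $w\in\mathcal W$, estimate $F^{**}(w)$ to within $\epsilon$.

Every solution of RiskMin also solves EnvMin.

A task is *tractable* at accuracy $\epsilon(n)$ if a randomized polynomial-time algorithm solves it with probability at least $0.9$. This is required for every $d$, $n$, rational query point and $D$ with rational support, and the probability includes the sample and the flips. A task is *hard* if its tractability implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

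Let $\mathrm{mc}$ denote the largest fraction of a graph's edges that cross a cut.

**Lemma 3 (Berman and Karpinski, 1999)** *There is an absolute constant $\theta_0>0$ such that estimating $\mathrm{mc}$ to within $\theta_0$ is NP-hard on 3-regular graphs.*

### 3.3 Poisson Samples

Our reductions list *atoms* $(x,y)$, each with an *intensity*. For each atom, draw a Poisson number of copies with mean equal to its intensity. Then flip the labels and shuffle. Given its size, the result is an i.i.d. noisy sample from the distribution proportional to the intensities. For polynomial intensities this can be simulated in polynomial time with negligible error.

Each atom has two counts, one for each noisy label, and all counts are independent Poisson variables. For a group of $j$ atoms with total intensity $\nu$, define its *deviation*
$$\Lambda=L_\rho\sum_{\text{counts }N}|N-\mathbb EN|,\qquad\text{so that}\qquad(\mathbb E\Lambda^2)^{1/2}\le L_\rho\sqrt{2j\nu}.\tag{2}$$
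The expected total corrected loss of the group is its intensity-weighted clean loss. If each score moves by at most $\eta$, the difference between the total loss and its expectation moves by at most $\Lambda\eta$.

## 4. Losses with a Concave Kink

By exchanging the labels and reflecting the scores if necessary, assume that $\tilde\ell_+$ has a concave kink at $t_0$. Let $J_+$ and $J$ be the jumps of $\ell_+'$ and $\ell_-'$ at $t_0$. Then $(1-\rho_-)J_+<\rho_+J$, so $\rho_+>0$ and $0<J\le2L$. In particular $t_0\ne0$. Fix a rational $b\in(|t_0|,B)$ and put
$$r=B-b,\qquad\tau=(1-|t_0|/b)/3.$$

### 4.1 The Construction

Let $(V,E)$ be a 3-regular graph, with its edges oriented arbitrarily. The parameters are integers $k,M\ge1$ and a number $0<\mu\le MJ/(2L)$. Each edge receives $k^2$ *gadgets*, giving $m=k^2|E|$ in total. Put
$$\delta=\frac{\tau r}{2\lceil\sqrt m\rceil},\qquad\nu=2\mu+8M\le10M.$$
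Taking disjoint copies of the graph preserves $\mathrm{mc}$, so we may assume that $\delta$ is below any given constant. In particular, $\delta\le\min(1,b\tau)$.

There is a coordinate $0$, a coordinate for each vertex, and a coordinate for each gadget. For a gadget $a$ on the edge $(i,j)$, write
$$p_a=\frac{\tau w_a}{\delta},\qquad u_i=\frac{\tau w_i}{k\delta},\qquad s_a=u_i-u_j .$$
An affine form $v=c_0+c_1p+c_2s$ with coefficients in $\{0,\pm1\}$ is represented in gadget $a$ by the point
$$x=\frac{t_0+\delta c_0}{b}e_0+\tau c_1e_a+\frac{\tau c_2}{k}(e_i-e_j).$$
This point has norm at most one. When $w_0=b$, its score is $t_0+\delta v(p_a,s_a)$. Each gadget has ten atoms:

- two positive atoms of intensity $\mu$, with forms $\pm(p+s)$;
- eight negative atoms of intensity $M$, with forms $\pm p\pm1$ and $\pm s\pm1$.

The positive atoms supply a random kink. The negative atoms penalize $(p,s)$ for leaving the square $[-1,1]^2$.

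If $w_0=b$ and all $|p_a|,|u_i|\le1$, then $w\in\mathcal W$, because $m+k^2|V|\le2m$. Conversely, $\sum_as_a^2\le6k^2\sum_iu_i^2$, so every $w\in\mathcal W$ satisfies
$$\frac1m\sum_a(|p_a|+|s_a|)^2\le R^2,\qquad R:=14B/r.\tag{3}$$

It remains to hold $w_0$ at $b$. The function $w_0\mapsto\ell_-(t_0w_0/b)$ has a nondegenerate interval of subgradients at $b$. Choose a nonzero number in its interior. For a small rational $\theta$ of the opposite sign, the subgradients of $w_0\mapsto\ell_-(\theta w_0)$ at $b$ have the sign of $\theta$, since $\ell_-'(0)>0$. A positive combination of the two functions therefore has $0$ in the interior of its subdifferential at $b$. After scaling, we obtain constants $A_1,A_2>0$ such that
$$g(w_0):=A_1\ell_-(t_0w_0/b)+A_2\ell_-(\theta w_0)\ge g(b)+3L|w_0-b|.$$
Add the negative *anchor* atoms $(t_0/b)e_0$ and $\theta e_0$, with intensities $A_1m\nu$ and $A_2m\nu$. Put $A=A_1+A_2$.

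Below, "$M$ large" means larger than a constant depending only on the loss, the noise rates, $B$ and the choices just made.

**Lemma 4** *For $M$ large, the following holds with probability at least $0.99$: for every $w\in\mathbb R^d$, replacing $w_0$ by $b$ does not increase $F(w)$.*

**Proof** Let $\Lambda_0$ and $\Lambda_a$ be the deviations of the anchor and of gadget $a$. The replacement lowers $nF$ by at least
$$\Big(3Lm\nu-Lm\nu-\Lambda_0-\sum_a\Lambda_a\Big)|w_0-b|.$$
By (2), the sum of the deviations has expectation $O(m\sqrt\nu)$. Markov's inequality finishes the proof. ■

### 4.2 The Minimum under a Linear Tilt

To obtain information about $F^{**}$, we compute the minimum of $F$ plus various linear functions. Put $w^\circ=be_0$ and
$$\bar F(w)=\frac{n}{m\delta}\big(F(w)-F(w^\circ)\big).$$
When $w_0=b$, we have $\bar F(w)=\frac1m\sum_a\Psi_a(p_a,s_a)$. Here $\delta\Psi_a$ is the total corrected loss of gadget $a$ minus its value at $(0,0)$. The random functions $\Psi_a$ are i.i.d., and we drop the index when discussing one of them.

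Let $\psi_y(v)$ be the directional derivative of $\tilde\ell_y$ at $t_0$ in the direction $v$. It is a linear combination of $v$ and $|v|$. Put
$$\omega(\delta)=\max_y\sup_{|v|\le2}\left|\frac{\tilde\ell_y(t_0+\delta v)-\tilde\ell_y(t_0)}{\delta}-\psi_y(v)\right|,$$
which tends to zero with $\delta$. The forms of the negative atoms do not change sign on the square. Hence, if the gadget contains $N$ examples,
$$\big|\Psi(p,s)-\big(Q|p+s|+U(p+s)+Ss\big)\big|\le2N\omega(\delta)\quad\text{on }[-1,1]^2.\tag{4}$$
Here $Q,U,S$ are linear combinations of the counts, with coefficients at most $L_\rho$ in absolute value. Specifically, $Q$ is half the sum of the jumps of $\tilde\ell'_{\tilde y}$ at $t_0$ over the examples from the positive atoms, so $\mathbb EQ=\mu J_+\ge0$.

The map $(p,s)\mapsto(-p,-s)$ permutes the atoms and preserves their labels and intensities. Thus $(Q,U,S)$ and $(Q,-U,-S)$ have the same law. In particular $\mathbb EU=\mathbb ES=0$, and
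$$|Q-\mu J_+|,\ |U|,\ |S|\le\Lambda.\tag{5}$$

A *tilt* is a function $\lambda(Q,U)$ that is odd in $U$ and satisfies $|\lambda|\le|U|$. Write $\lambda_a=\lambda(Q_a,U_a)$ and define
$$T_\lambda(w)=\frac1m\sum_a\lambda_a(p_a+s_a),$$
$$\beta_\lambda=\mathbb E\big(|U+\lambda|-Q\big)_+,\qquad\gamma_\lambda=\mathbb E\big(-Q-|U+\lambda|\big)_+,\qquad v_\lambda=-\beta_\lambda-\gamma_\lambda\,\mathrm{mc}.$$
The function $T_\lambda$ is linear and vanishes at $w^\circ$.

Call $w$ a *cut point* for $\lambda$ if $w_0=b$, either $u$ or $-u$ is the indicator of one side of a maximum cut, and each $p_a$ minimizes $Q_a|p+s_a|+(U_a+\lambda_a)(p+s_a)$ over $[-1,1]$. Cut points lie in $\mathcal W$.

Finally, put
$$\zeta^2=\mathbb E(2\Lambda-MJ/2)_+^2,\qquad\chi^2=\mathbb E(2\mu J_++7\Lambda)^2,\qquad\mathcal E=100\Big(R\zeta+\frac{5\chi}{\sqrt k}+2\nu\omega(\delta)\Big).$$
All gadget counts have mean at most $M$, so $\mathbb E\Lambda^j=O(M^{j/2})$ for each fixed $j$. This gives $\zeta^2=O(M^{2-j/2})$ for $j\ge2$. Thus $\zeta$ decays faster than every power of $M$.

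**Lemma 5** *Let $M$ be large and let $\lambda$ be a tilt. With probability at least $0.98$, we have $\bar F+T_\lambda\ge v_\lambda-\mathcal E$ on $\mathcal W$, and $\bar F+T_\lambda\le v_\lambda+\mathcal E$ at every cut point for $\lambda$.*

**Proof** *Step 1: eliminating $p$.* Put $U'=U+\lambda$. For $|s|\le1$, the interval $[s-1,s+1]$ contains zero. Therefore
$$\begin{aligned}\phi(s)&:=\min_{|p|\le1}\big[Q|p+s|+U'(p+s)+Ss\big]\\&=\min\{0,\ (Q+U')(1+s),\ (Q-U')(1-s)\}+Ss.\end{aligned}$$
This function is concave whatever the sign of $Q$. Its mean $\Phi$ is concave and, by symmetry, even. Moreover $\Phi(0)=-\beta_\lambda$ and
$$\Phi(1)=-\mathbb E\big[(-Q-U')_++(-Q+U')_+\big]=-\beta_\lambda-\gamma_\lambda.$$
It follows that
$$\Phi(s)\ge-\beta_\lambda-\gamma_\lambda|s|\quad\text{on }[-1,1],\text{ with equality at }0,\pm1.\tag{6}$$

*Step 2: three error terms.* Define
$$\mathcal E_1=R\Big(\frac1m\sum_a(2\Lambda_a-MJ/2)_+^2\Big)^{1/2},$$
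$$\mathcal E_2=\frac1{|E|}\sum_{e\in E}\sup_{|s|\le1}\Big|\frac1{k^2}\sum_{a\text{ on }e}\phi_a(s)-\Phi(s)\Big|,\qquad\mathcal E_3=\frac{2\omega(\delta)}m\sum_aN_a .$$
Then $\mathbb E\mathcal E_1\le R\zeta$ and $\mathbb E\mathcal E_3=2\nu\omega(\delta)$.

By (5), both $\sup|\phi|$ and the Lipschitz constant of $\phi$ are at most $2\mu J_++7\Lambda$. There are at most $3\sqrt k$ multiples of $k^{-1/2}$ in $[-1,1]$. At each of them, the average over an edge differs from $\Phi$ by at most $\chi/k$ in expectation. Passing from this grid to the interval costs at most $2\chi/\sqrt k$ in expectation. Hence $\mathbb E\mathcal E_2\le5\chi/\sqrt k$.

So with probability at least $0.98$, the event of Lemma 4 holds and $\mathcal E_1+\mathcal E_2+\mathcal E_3\le\mathcal E$. Assume both. At a cut point every $s_a$ is $0$ or $\pm1$, and the upper bound follows from (4) and the equality cases of (6).

*Step 3: clipping to the square.* Let $w\in\mathcal W$. By Lemma 4 we may set $w_0=b$, which affects neither $T_\lambda$ nor (3). In each gadget, clip $(p,s)$ coordinatewise to $(\bar p,\bar s)\in[-1,1]^2$. Put $\Delta=(|p|-1)_++(|s|-1)_+$.

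The even function $v\mapsto\delta^{-1}[\ell_-(t_0+\delta v)+\ell_-(t_0-\delta v)]$ has slope at least $J$ on $v>0$. Up to a constant, the negative atoms contribute to $\mathbb E\Psi$ exactly $M$ times the sum of its values at $p-1$, $p+1$, $s-1$ and $s+1$. Clipping lowers this contribution by at least $2MJ\Delta$.

The expected contribution of the positive atoms changes by at most $2\mu L\Delta\le MJ\Delta$. The centered part of $\Psi$ and the tilt each change by at most $\Lambda\Delta$. Also $\gamma_\lambda\le\mathbb E\Lambda\le MJ/2$ for large $M$. Combining these facts with (4) gives
$$\Psi(p,s)+\lambda\cdot(p+s)\ge\phi(\bar s)-2N\omega(\delta)+\gamma_\lambda\Delta-(2\Lambda-MJ/2)_+\Delta .$$
Average over the gadgets, and bound the last term by Cauchy–Schwarz and (3). Writing $s_e=u_i-u_j$ for $e=(i,j)$ and using (6), we get
$$\bar F(w)+T_\lambda(w)\ge-\beta_\lambda-\frac{\gamma_\lambda}{|E|}\sum_e\min\{|s_e|,\,2-|s_e|\}-\mathcal E.$$

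*Step 4: rounding.* Draw $\vartheta$ uniformly from $[0,1)$ and split the vertices by the parity of $\lfloor u_i+\vartheta\rfloor$. The edge $e$ is cut with probability $\operatorname{dist}(s_e,2\mathbb Z)\ge\min\{|s_e|,2-|s_e|\}$. So the last sum is at most $|E|\,\mathrm{mc}$, which proves the lower bound. ■

A minimizer of $F^{**}$ may be an average of many minimizers of $F$, and need not describe any one cut. The next lemma shows that it still reveals the size of the maximum cut. Define
$$\lambda^*=\operatorname{sign}(U)\min\{|U|,\,(-Q-|U|)_+\},\qquad q=\mathbb E(-Q)_+,\qquad q'=\mathbb E|\lambda^*|\le q.$$

**Lemma 6** *For $M$ large, each of the following holds with probability at least $0.94$.*

1. *$|\bar F^{**}(w^\circ)+q(1+\mathrm{mc})|\le\mathcal E$.*
2. *Every $\hat w\in\mathcal W$ with $\bar F^{**}(\hat w)\le\min\bar F+\bar\epsilon$ satisfies $|T_{\lambda^*}(\hat w)+q'(1-\mathrm{mc})|\le\bar\epsilon+2\mathcal E$.*

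**Proof** We use the identity $(\bar F+T)^{**}=\bar F^{**}+T$ for linear $T$.

For part 1, take $\lambda=-U$, so that $v_\lambda=-q(1+\mathrm{mc})$. Lemma 5 gives $\bar F^{**}(w^\circ)\ge v_\lambda-\mathcal E$. If $w$ is a cut point for this tilt, then so is $2w^\circ-w$. Averaging over these two points gives $\bar F^{**}(w^\circ)\le v_\lambda+\mathcal E$.

For part 2, take $\lambda=t\lambda^*$ with $t\in\{0,\pm1\}$. Then $|U+\lambda|=|U|+t|\lambda^*|$, and this is at most $-Q$ wherever $\lambda^*\neq0$. Therefore
$$\beta_{t\lambda^*}=\beta_0+tq',\qquad\gamma_{t\lambda^*}=\gamma_0-tq',\qquad v_{t\lambda^*}=v_0-tq'(1-\mathrm{mc}).$$
Apply Lemma 5 to all three tilts. For $t=\pm1$,
$$v_0-tq'(1-\mathrm{mc})-\mathcal E\le\bar F^{**}(\hat w)+tT_{\lambda^*}(\hat w)\le v_0+\mathcal E+\bar\epsilon+tT_{\lambda^*}(\hat w).$$
The two signs of $t$ give the claim. ■

### 4.3 Hardness at the Statistical Scale

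**Theorem 7** *Suppose that the loss is regular and its correction has a concave kink. Then there is a $c>0$ such that RiskMin, EnvMin and EnvVal are hard at accuracy $c/\sqrt n$.*

**Proof** It suffices to treat EnvVal and EnvMin. Let $q_*$ be $q$ for the first and $q'$ for the second. Suppose that the parameters satisfy
$$\mathcal E\le\frac{\theta_0q_*}{10},\qquad 0<c\le\frac{\theta_0\tau r}{60\sqrt{A+1}}\cdot\frac{q_*}{\sqrt\nu}.\tag{7}$$
With probability at least $0.99$, the sample size satisfies $1\le n\le2(A+1)m\nu$. Since $\delta\ge\tau r/(4\sqrt m)$, accuracy $c/\sqrt n$ for $F$ corresponds to accuracy
$$\bar\epsilon=\frac{c\sqrt n}{m\delta}\le\frac{\theta_0q_*}{10}$$
for $\bar F$.

The reduction generates the sample and runs the assumed algorithm, with query $w^\circ$ in the case of EnvVal. It knows all the counts, so it can evaluate $F(w^\circ)$ and $T_{\lambda^*}$. By Lemma 6, with probability above $0.8$ it recovers $\mathrm{mc}$ to within $0.3\,\theta_0$. The remaining slack covers rounding and a small fixed relative error in $q_*$. Lemma 3 then gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

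To arrange (7), set $\mu=1$. We first show that $q'=\Omega(M^{-4})$. Let $\tilde J_y$ be the jump of $\tilde\ell_y'$ at $t_0$. We have $\tilde J_+<0$ and $J=(1-\rho_-)\tilde J_-+\rho_-\tilde J_+$, so $\tilde J_->0$. Hence at least one of the one-sided derivatives of $\tilde\ell_-$ at $t_0$ is nonzero. Call it $z$, and fix an integer $j$ with $j|\tilde J_+|\ge2|z|$. Consider the following event for one gadget.

- Each positive atom has exactly $j$ examples with noisy label $+$ and none with noisy label $-$.
- The eight counts of the atoms $\pm p\pm1$ equal the integer parts of their means, except for one extra example with noisy label $-$. That example is at $p+1$ if $z$ is the right derivative, and at $p-1$ otherwise.

The first condition has constant positive probability. By Stirling's formula, each of the eight counts takes its prescribed value with probability $\Omega(M^{-1/2})$. On this event, all contributions to $U$ cancel in pairs except that of the extra example. So $U=z$, $Q=j\tilde J_+$ and $|\lambda^*|=|z|$. This proves $q\ge q'=\Omega(M^{-4})$.

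Since $\zeta$ decays faster than every power of $M$, we can fix $M$ so that the first term of $\mathcal E$ is at most $\theta_0q'/30$. Next, fix $k$ so that the second term obeys the same bound. Neither $q'$ nor $\chi$ depends on $k$ or on the graph. The third term obeys the bound for all large graphs, because $\omega(\delta)\to0$. Now $q_*$ and $\nu$ are constants, and (7) holds for a constant $c>0$. ■

For the hinge loss, the same construction also identifies the dependence on $B$ and on the noise.

**Theorem 8** *There are absolute constants $c_0,C_0>0$ such that the following holds for $\ell_y(t)=(1-yt)_+$, every $B\ge2$, and all noise rates with $\sigma>0$.*

| Task | Hard at accuracy | Tractable at accuracy |
|---|---|---|
| EnvVal | $c_0\,\sigma B/\sqrt n$ | $C_0\,\sigma B/\sqrt n$ |
| EnvMin, RiskMin | $c_0\min(\sigma,\sigma^2)B/\sqrt n$ | $C_0(1+\sigma)B/\sqrt n$ |

*For every fixed $\eta>0$, the hardness persists under the restriction $d\le n^\eta$.*

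**Proof** *Hardness.* By symmetry, assume $\sigma=\sigma_+$. Take $t_0=-1$, $b=3/2$ and $\mu=M/2$. Then $L=J=1$, $J_+=0$, $\tau=1/9$, $r\ge B/4$ and $\nu=9M$. For the anchor we may take $\theta=1/3$ and $A_1=A_2=9$. Also $\omega(\delta)=0$, since $\delta\le1$.

The function $\ell_+-\ell_-$ has slope $-1$ just left of $t_0$ and $-2$ just right of it. By (1), an example from a positive atom contributes $-\xi/2$ to $Q$ and $\pm(1+\frac32\xi)$ to $U$. An example from $\pm p+1$ contributes $\pm(1-2\xi)$ to $U$, and one from $\pm p-1$ contributes $\mp\xi$. So $Q$ and $U$ are centered, with
$$\frac{\operatorname{Var}Q}{M}=\frac{\sigma^2}4,\qquad\frac{\operatorname{Var}U}{M}=3+\tfrac94\sigma^2+10\sigma_-^2\in[1+\sigma^2,\ 13(1+\sigma^2)].$$
They are uncorrelated by symmetry. As $M\to\infty$, the pair $(Q,U)/\sqrt M$ converges in law to independent centered Gaussians $(Q_\infty,U_\infty)$ with these variances. The second moments are bounded, so expectations of Lipschitz functions converge too. Hence
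$$\lim\frac q{\sqrt M}=\frac{\sigma}{2\sqrt{2\pi}},\qquad\lim\frac{q'}{\sqrt M}\ge\sigma\Pr(Q_\infty\le-3\sigma)\Pr(\sigma\le|U_\infty|\le2\sigma)\ge\frac{c_1\sigma^2}{\sqrt{1+\sigma^2}},$$
where $c_1>0$ is absolute.

By (2), $\mathcal E/\sqrt M\le o(1)+O(L_\rho/\sqrt k)$ as $M\to\infty$. So for a large constant $k$, the first condition in (7) holds for all large $M$. The second holds with $c=c_0\sigma B$ for EnvVal and $c=c_0\min(\sigma,\sigma^2)B$ for EnvMin. The reduction can use a fixed rational approximation to $\lim q_*/\sqrt M$. Finally, $d\le2m+1$, and $n\ge M$ with high probability. Taking $M$ to be a large fixed power of $m$ gives $d\le n^\eta$.

*Tractability.* Let $\widehat G$ and $G$ be the clean empirical and population risks. The function $\ell_+-\ell_-$ is 2-Lipschitz and vanishes at zero. By (1), symmetrization and contraction (Ledoux and Talagrand, 1991),
$$\mathbb E\sup_{\mathcal W}|F-\widehat G|\le\frac{8\sigma B}{\sqrt n},\qquad\mathbb E\sup_{\mathcal W}|\widehat G-G|\le\frac{4B}{\sqrt n}.$$
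Since $\widehat G$ is convex, $0\le F-F^{**}\le2\sup|F-\widehat G|$. This is the argument of Natarajan et al. (2018, Lemma 11). By Markov's inequality, returning $F(w)$ solves EnvVal.

For RiskMin, run their Algorithm 1, which is one pass of projected stochastic gradient descent, and average the iterates. Its gradient estimates are unbiased for $G$ and have second moment at most $1+4\sigma^2$. With the corresponding step size, the output $\bar w$ satisfies $\mathbb EG(\bar w)-\min G\le B\sqrt{(1+4\sigma^2)/n}$ (Zinkevich, 2003). Now apply Markov's inequality to
$$F(\bar w)-\min F\le G(\bar w)-\min G+2\sup|F-G|.\qquad■$$

**Remark 9** *If one noise rate lies in $[1/4,3/4]$, then $\sqrt3/(4\kappa)\le\sigma\le1/(2\kappa)$ and $1/\kappa\le L_\rho\le2/\kappa$. All four entries of the table are then within absolute constants of $L_\rho B/\sqrt n$, the leading term in Theorem 12 of Natarajan et al. (2018).*

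## 5. Losses without a Concave Kink

Write $\ell_y=\ell_y^{\rm pl}+\ell_y^{\rm sm}$ as in Definition 1. If there is no concave kink, the correction of $\ell^{\rm pl}$ is convex on $[-B,B]$. Applying (1) to the smooth part gives
$$F=(\text{a convex function})+Z,\qquad Z(w)=\frac1n\sum_i\xi_if(\langle w,X_i\rangle),\tag{8}$$
where $f=\ell_+^{\rm sm}-\ell_-^{\rm sm}$ has an $H$-Lipschitz derivative. This decomposition depends on the clean labels, and we use it only in the analysis.

### 5.1 An Approximation Scheme

The $(k+1)$-st largest eigenvalue of $\sum_iX_iX_i^\top$ is at most $n/(k+1)$. We can therefore compute an orthogonal projection $\Pi$ of rank at most $k$ such that $P=I-\Pi$ satisfies
$$\sum_i\langle v,PX_i\rangle^2\le\frac nk\|v\|^2\quad\text{for all }v.\tag{9}$$
A *slice* is a set of the form $\{w\in\mathcal W:\Pi w=u\}$. The following lemma says that $Z$ is nearly affine on all slices at once.

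**Lemma 10** *Let $\Xi=\sup_{w\in\mathcal W}\|P\nabla Z(w)-P\nabla Z(\Pi w)\|$. For an absolute constant $C$,*
$$\mathbb E\,\Xi\le\frac{CHB}{\kappa\,k^{1/4}\sqrt n}.$$

**Proof** Condition on the clean sample. Put $a_i(w)=f'(\langle w,X_i\rangle)-f'(\langle\Pi w,X_i\rangle)$, so that $n\Xi=\sup_w\|\sum_i\xi_ia_i(w)PX_i\|$. By symmetrization and the comparison of Rademacher with Gaussian averages, we may replace the $\xi_i$ by standard Gaussians $g_i$, at the cost of a factor $O(1/\kappa)$ in expectation.

Define the seminorm $\Gamma(v)=(\sum_i\langle v,PX_i\rangle^4)^{1/4}$. By (9), $\Gamma(v)\le(n/k)^{1/4}\|v\|$. In particular, $\|a(w)\|_4\le H\Gamma(w)\le HB(n/k)^{1/4}$. For a fixed $z\in\mathbb R^d$, let
$$W(z)=\sup_w\sum_ig_ia_i(w)\langle z,PX_i\rangle.$$
Gaussian contraction, applied to the two terms of $a_i$, gives
$$\mathbb E_gW(z)\le2HB\Big(\sum_i\langle z,PX_i\rangle^2\Big)^{1/2}\le2HBn^{1/4}\Gamma(z).$$
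By Cauchy–Schwarz, $W(z)$ is Lipschitz in $g$ with constant $HB(n/k)^{1/4}\Gamma(z)$.

Let $z_1,\dots,z_j$ be independent standard Gaussian vectors, where $j=\lceil e^{\sqrt k}\rceil$. Then $\sqrt{2\log j}\le2k^{1/4}$. By Gaussian concentration, the expected maximum of $j$ functions of a standard Gaussian vector, each $K$-Lipschitz, exceeds their largest mean by at most $K\sqrt{2\log j}$. Apply this first in $g$ and then in the $z_l$, using $\mathbb E\Gamma(z_l)\le(3n)^{1/4}$:
$$\mathbb E\max_lW(z_l)\le4HBn^{1/4}\,\mathbb E\max_l\Gamma(z_l)\le16HB\sqrt n.$$
For each fixed $v$ we also have $\mathbb E\max_l\langle v,z_l\rangle\ge c_2k^{1/4}\|v\|$, with $c_2>0$ absolute. Thus
$$c_2k^{1/4}\,\mathbb E\sup_w\Big\|\sum_ig_ia_i(w)PX_i\Big\|\le16HB\sqrt n.\qquad■$$

**Theorem 11** *Suppose that the loss is regular and its correction has no concave kink. For every $c\in(0,1]$, RiskMin, EnvMin and EnvVal are tractable at accuracy $c/\sqrt n$. The running time is $(2n/c)^{O(c^{-4})}$ times a polynomial in the input length, with constants depending on the loss, the noise rates and $B$.*

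**Proof** Put $\epsilon=c/(3\sqrt n)$. By Lemma 10, for some $k=O(c^{-4})$ we have $4B\Xi\le\epsilon/3$ with probability at least $0.9$. Assume this event.

*Minimization.* Differentiating $F$ term by term, with one-sided derivatives taken within $[-B,B]$, gives a computable vector $h(w)$. It is the sum of $\nabla Z(w)$ and a subgradient of the convex function in (8). For $w,w'$ in the same slice, integrating $P\nabla Z$ along the segment between them gives
$$F(w)-F(w')\le\langle h(w),w-w'\rangle+4B\Xi .$$
Each slice is a Euclidean ball. Run $T$ steps of projected gradient descent on it with the vectors $h(w_t)$, starting at its center. For every $w'$ in the slice, the average of $\langle h(w_t),w_t-w'\rangle$ is at most $BL_\rho/\sqrt T$ (Zinkevich, 2003). So after polynomially many steps, the best iterate is within $2\epsilon/3$ of the minimum on the slice.

Do this for every $u\in\mathcal W$ in an orthogonal grid of mesh $\epsilon/(3L_\rho\sqrt k)$ in the range of $\Pi$. Rounding the coordinates of $\Pi w$ toward zero keeps $w$ in $\mathcal W$ and changes $F$ by at most $\epsilon/3$. The best point found is therefore an $\epsilon$-minimizer of $F$. On the same event, the procedure also $\epsilon$-minimizes $F-\langle z,\cdot\rangle$ for every $z$, with $L_\rho+\|z\|$ in place of $L_\rho$.

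*Evaluation at $\bar w$.* Put $\eta=\epsilon^2/(2BL_\rho^2)$ and $K=(2BL_\rho+\epsilon)/\eta$. Run online gradient ascent over $\|z\|\le K$ with payoffs $F(w_t)+\langle z,\bar w-w_t\rangle$, where $w_t$ is an $\epsilon$-minimizer of $F-\langle z_t,\cdot\rangle$. Return the average payoff $\hat F$.

Every payoff received is at most $F^{**}(\bar w)+\epsilon$. For the other direction, let $F_{\rm av}$ and $v$ be the averages of the $F(w_t)$ and of the $w_t$, and put $\Delta=\|\bar w-v\|$. After polynomially many rounds, the regret bound gives $\hat F\ge F_{\rm av}+K\Delta-\epsilon$. It remains to show that
$$F^{**}(\bar w)\le F_{\rm av}+K\Delta+\epsilon.\tag{10}$$
This is immediate if $\Delta=0$, so assume $\Delta>0$.

If $\|\bar w\|\le B-\eta$, then $\bar w$ is a convex combination of $v$ and $\bar w+\eta(\bar w-v)/\Delta\in\mathcal W$, with weight at most $\Delta/\eta$ on the second point. Hence $F^{**}(\bar w)\le F_{\rm av}+2BL_\rho\Delta/\eta$.

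Otherwise, the average of $\|w_t-\bar w\|^2$ is at most $B^2-\|\bar w\|^2+2B\Delta\le2B(\eta+\Delta)$. Hence
$$F^{**}(\bar w)\le F(\bar w)\le F_{\rm av}+L_\rho\sqrt{2B(\eta+\Delta)}\le F_{\rm av}+\epsilon(1+\Delta/\eta).$$
Both cases give (10), so $|\hat F-F^{**}(\bar w)|\le2\epsilon$. The unused $\epsilon$ covers finite-precision arithmetic. ■

Theorems 7 and 11 together give the dichotomy.

**Corollary 12** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For a regular loss, each of the three tasks is tractable at accuracy $c/\sqrt n$ for every $c>0$ if and only if the corrected loss has no concave kink.*

### 5.2 A Limit for Smooth Losses

The exponent in the running time of Theorem 11 grows as $c$ decreases. The next result shows that, for some losses, a running time polynomial in $1/c$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 13** *Let $\ell_y(t)=(1-yt)_+^2$, $B\ge4$ and $\sigma>0$. For every $\eta>0$, RiskMin is hard at accuracy $n^{-1/2-\eta}$.*

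**Proof** We may assume $\rho_+>0$ and $\eta\le1/2$. Take a 3-CNF formula on $N$ variables, with $N$ large, distinct clauses, and three distinct variables in each clause. Put $K=N^4$.

*A polytope.* Introduce real variables $s$ and $p_{ij},z_{ij}$ for $i\le N$, $j\le K$, and put $z_{i0}=0$. Let $\mathcal P$ be defined by $s,p_{ij}\in[0,1]$, by
$$|z_{i,j-1}-p_{ij}|\le z_{ij}\le\min\{z_{i,j-1}+p_{ij},\ 2-z_{i,j-1}-p_{ij}\},\tag{11}$$
and by one inequality for each clause. That inequality says that $s$ plus the sum of the clause's literals is at least one, where the literals of variable $i$ are $z_{iK}$ and $1-z_{iK}$.

For inputs in $[0,1]$, the interval in (11) is a nonempty subset of $[0,1]$. Its endpoints are 1-Lipschitz in each input, and both equal the exclusive-or on Boolean inputs. By induction, $z_{iK}$ is within $\sum_j\min(p_{ij},1-p_{ij})$ of the parity of the rounded $p_{i1},\dots,p_{iK}$.

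Put $\delta=1/(8\lceil\sqrt{2NK+1}\rceil)$. Embed $\mathcal P$ in $\mathcal W$ by multiplying all variables by $8\delta$ and adding a coordinate $w_0=3$.

*The sample.* Let $T$ be a large fixed integer power of $N$. All atoms are positive. The anchor atoms are $e_0/6$ and $-e_0/6$, with intensities $3T^3$ and $T^3$. The other atoms are specified by their scores when $w_0=3$.

| One atom for | Score | Intensity |
|---|---|---|
| each linear inequality $v\le0$ defining $\mathcal P$ | $1-\delta v$ | $T^3$ |
| each $p_{ij}$ | $2+\delta p_{ij}$ | $T^4$ |
| each $p_{ij}$ | $-\delta p_{ij}/8$ | $24T^2$ |
| $s$ | $-\delta^2s$ | $T^2$ |

Each point has $|x_0|\le2/3$ and at most four other nonzero coordinates, each of size at most $1/8$. So all points lie in the unit ball. Below, $\mathrm{poly}(N)$ denotes polynomials that do not depend on $T$.

*Restriction to $\mathcal P$.* Let $G_0$ be the expected total loss of the atoms with intensity at least $T^3$. It equals $3T^3$ on $\mathcal P$, and the anchor alone contributes at least $T^3(3+(w_0-3)^2/36)$.

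Suppose that $G_0(w)=T^3(3+\epsilon^2)$ with $\epsilon\ge0$. Then $|w_0-3|\le6\epsilon$. After resetting $w_0=3$, each inequality is violated by at most $7\epsilon/\delta$. Clip the $p_{ij}$, then move the $z_{ij}$ in order into their allowed intervals, and finally adjust $s$. Each variable moves by $O(K\epsilon/\delta)$. Hence, on $\mathcal W$,
$$G_0(w)\ge3T^3+T^3\operatorname{dist}(w,\mathcal P)^2/\mathrm{poly}(N).$$
By (2), with probability at least $0.99$, the function $nF-G_0$ is Lipschitz with constant $T^2\,\mathrm{poly}(N)$. Restricting the minimization of $nF$ to $\mathcal P$ then changes its value by at most $T\,\mathrm{poly}(N)$.

Let $T^2g_{ij}$ be the sum of the $\xi$'s at the atom with score $2+\delta p_{ij}$. All other atoms have intensity $O(T^3)$. By (1), with probability at least $0.99$, uniformly on $\mathcal P$,
$$\frac{nF-3T^3}{T^2}=\sum_{i,j}\varphi_{ij}(p_{ij})+(1+\delta^2s)^2\pm\frac{\mathrm{poly}(N)}{\sqrt T},\tag{12}$$
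where
$$\varphi_{ij}(p)=24(1+\delta p/8)^2-g_{ij}(3+\delta p)^2=\varphi_{ij}(0)+6\delta(1-g_{ij})p+\delta^2(\tfrac38-g_{ij})p^2.$$
Put $\varphi_{ij}^*=\min\{\varphi_{ij}(0),\varphi_{ij}(1)\}$ and $v^*=1+\sum\varphi_{ij}^*$. The reduction can compute $v^*$. For $p\in[0,1]$,
$$\varphi_{ij}(p)\ge\varphi_{ij}^*+\delta^2p(1-p)/8.\tag{13}$$
If $g_{ij}\ge1/2$, this follows from the quadratic coefficient. Otherwise it follows from $\varphi_{ij}(p)-\varphi_{ij}(0)\ge\delta p$.

*Unsatisfiable formulas.* At any point of $\mathcal P$, the parities of the rounded rows falsify some clause. So $1-s\le2\sum p_{ij}(1-p_{ij})$. By (13), the main term of (12) is at least
$$v^*+\delta^2\big((1-s)/16+2s\big)\ge v^*+\delta^2/16.$$

*Satisfiable formulas.* Call $(i,j)$ *tied* if $|\varphi_{ij}(1)-\varphi_{ij}(0)|\le\delta^2/(32N)$. This means that $g_{ij}$ lies in a certain subinterval of $[0,2]$ of length $\Omega(\delta/N)=\Omega(N^{-7/2})$. The $g_{ij}$ are independent. By the Berry–Esseen theorem, their distribution functions are within $O(T^{-2})$ of that of $\mathcal N(0,\sigma_+^2)$. Since $K=N^4$, with probability $1-o(1)$ every row $i$ contains a tied pair.

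Set each $p_{ij}$ to its better endpoint. Then flip at most one tied variable in each row, so that the parities satisfy the formula, and take $s=0$. The main term of (12) is at most $v^*+\delta^2/32$.

*Conclusion.* With high probability $n\le T^4\,\mathrm{poly}(N)$. On the scale of (12), the algorithm's error is then $n^{1/2-\eta}/T^2\le T^{-4\eta}\,\mathrm{poly}(N)$. If $T$ is a large enough power of $N$, all errors are $o(\delta^2)$. Evaluating $F$ at the algorithm's output therefore decides satisfiability with probability above $2/3$. ■

## 6. Conclusions and Future Work

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the biconjugate of the corrected hinge risk can be neither evaluated nor minimized efficiently to accuracy $o(1/\sqrt n)$, for any $B>1$ and any nonzero noise. This holds under the sampling model for which the biconjugate was proposed. Among regular losses, a concave kink is exactly what prevents accuracy $c/\sqrt n$ for arbitrarily small $c$. None of this obstructs learning at rate $1/\sqrt n$, which one-pass stochastic gradient descent achieves.

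Two questions remain. When $\sigma$ is small, our bounds for the two hinge minimization tasks agree in $n$ and $B$ but not in $\sigma$. We also do not classify the best attainable power of $n$ among losses without a concave kink. Theorems 11 and 13 determine it for minimizing the corrected squared hinge risk with $B\ge4$.

## References

S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.

P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.

S. Boodaghians, J. Brakensiek, S. B. Hopkins, and A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. In *FOCS*, 2020.

Y. Crama. Recognition problems for special classes of polynomials in 0–1 variables. *Mathematical Programming*, 44, 1989.

I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang, and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *COLT*, 2023.

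M. C. du Plessis, G. Niu, and M. Sugiyama. Convex formulation for learning from positive and unlabeled data. In *ICML*, 2015.

D. J. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. In *NeurIPS*, 2018.

S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. In *ITCS*, 2021.

C. Jin, L. T. Liu, R. Ge, and M. I. Jordan. On the local minima of the empirical risk. In *NeurIPS*, 2018.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Maurer. A chain rule for the expected suprema of Gaussian processes. *Theoretical Computer Science*, 650, 2016.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46, 2018.

N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NIPS*, 2013.

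N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Cost-sensitive learning with noisy labels. *JMLR*, 18, 2018.

G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. In *ICML*, 2016.

A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. In *NIPS*, 2016.

E. Schultheis, M. Qaraei, P. Gupta, and R. Babbar. Unbiased loss functions for extreme classification with missing labels. arXiv:2007.00237, 2020.

G. Stempfel and L. Ralaivola. Learning SVMs from sloppily labeled data. In *ICANN*, 2009.

B. van Rooyen, A. K. Menon, and R. C. Williamson. Learning with symmetric label noise: The importance of being unhinged. In *NIPS*, 2015.

P. Wang, M. Díaz, and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

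M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
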